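# Sample Compression Decoupled: Instance-Optimal Bounds for Real-Valued Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample compression bounds charge the same complexity term, $\ln\binom nk$, to every model rebuilt from $k$ of $n$ datapoints. Known lower bounds show that this term is needed for some specially designed reconstruction function, which says nothing about the one in use. We determine how far the bounds can be improved for each reconstruction function and each distribution. Our main result is a two-sided decoupling inequality. For losses in $[0,1]$, the largest generalization gap among the predictors reconstructible from the dataset is within $O(k/n+1/\sqrt n)$ of what it would be had they been fixed in advance. As a consequence, the binomial term can be replaced by the empirical Rademacher complexity of these predictors, measured on the training set alone. Up to lower-order terms, no certificate covering all compression sets is narrower, even one that knows the distribution. For the high-dimensional SVM, we deduce that the leading constant of the existing kl bound cannot be improved.

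## 1 INTRODUCTION

Since Littlestone and Warmuth (1986), it has been known that a predictor determined by a few training points generalizes. The argument treats the remaining points as a test set and takes a union bound over the possible compression sets. Graepel et al. (2005) and Laviolette et al. (2005) applied it to classifiers that make training errors. Bazinet et al. (2025) extended it to real-valued losses and obtained certificates for neural networks and random forests trained with Pick-To-Learn (Paccagnan et al., 2023). They stress that their bounds ignore the model: only the empirical loss and the size of the compression matter.

Three lines of work bear on whether this can be improved. First, Floyd and Warmuth (1995) and Hanneke and Kontorovich (2019) build reconstruction functions for which the union bound has the right order, in the consistent and agnostic cases respectively. Second, smaller bounds hold when the compression set is selected by a *stable* rule (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023). Their tightness is studied by Garatti and Campi (2026) and Paccagnan and Tirlea (2026). Third, the reconstructible predictors form a data-dependent class, and there are general upper bounds for such classes (Gat, 2001; Cannon et al., 2002; Philips, 2005; Foster et al., 2019; Sachs et al., 2023). These involve predictors built from unobserved ghost points, or require the class to change little when one datapoint is replaced. A class of reconstructed predictors need not have this property.

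In this paper, we fix an arbitrary reconstruction function and distribution. We ask for the narrowest certificate that holds, like those of Bazinet et al. (2025), for all compression sets at once. The difficulty is that the same datapoints build the predictors and evaluate them. We prove that this double use changes the largest gap by only $O(k/n+1/\sqrt n)$, in either direction and with no multiplicative loss. Upper and lower bounds for fixed classes therefore transfer to sample compression.

The resulting optimum is a function of the training set. Write $\Lambda$ for the logarithm of the number of compression sets and messages. The union bound gives a certificate of width about $\sqrt{\Lambda/2n}$. We show that the optimal width is the empirical Rademacher complexity of the reconstructible predictors, up to $O((\Lambda/n)^{3/4}+1/\sqrt n)$. To our knowledge, both the certificate and the instance-wise lower bound are new.

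Section 2 recalls the setting. Section 3 states the decoupling inequality (Theorem 2), its empirical form (Theorem 3) and the optimality result (Corollary 4), then treats unbounded losses and small empirical losses. Section 4 gives examples in which the existing bound is asymptotically exact and others in which it is polynomially loose. The proofs are in Appendix B.

## 2 BACKGROUND AND NOTATION

The dataset $S=(z_1,\dots,z_n)$ consists of i.i.d. pairs $z_j=(x_j,y_j)$ drawn from a distribution $\mathcal D$. We write $S'=(z'_j)$ and $S''=(z''_j)$ for independent copies of $S$. Unless stated otherwise, the loss $\ell(h,z)$ takes values in $[0,1]$. The true risk of $h$ is $\mathcal L(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$, its average loss on a sample $T$ is $\widehat{\mathcal L}_T(h)$, and
$$g(h,z)=\mathcal L(h)-\ell(h,z).$$
All maps are assumed measurable.

### 2.1 Sample-compressed predictors

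For $\mathbf i\subseteq[n]$, let $S_{\mathbf i}$ be the corresponding subsequence of $S$ and let $\mathbf i^c=[n]\setminus\mathbf i$. A data-independent reconstruction function $\mathcal R$ maps $S_{\mathbf i}$ and a message $\sigma$ to a predictor. The message belongs to a nonempty countable set $M(\mathbf i)$. Fix a budget $1\le k<n$ and define
$$\mathcal A=\{(\mathbf i,\sigma):|\mathbf i|\le k,\ \sigma\in M(\mathbf i)\},\qquad \Lambda=\ln|\mathcal A|.$$
For $a=(\mathbf i,\sigma)$, write $h_a=\mathcal R(S_{\mathbf i},\sigma)$. The reconstructible predictors form the class $\mathcal H_S=\{h_a:a\in\mathcal A\}$. We always have $\Lambda\ge k\ln2$. Without messages, $k\ln(n/k)\le\Lambda\le k\ln(en/k)$.

Our point of comparison is the following bound. Here kl is the binary relative entropy, $P_{M(\mathbf i)}$ is a prior on messages, and $\zeta(m)=\frac{6}{\pi^2}(m+1)^{-2}$.

**Theorem 1** (Bazinet et al., 2025, Corollary 6). *With probability at least $1-\delta$, every $a=(\mathbf i,\sigma)\in\mathcal A$ satisfies*
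$$\mathcal L(h_a)\le\mathrm{kl}^{-1}\!\left(\widehat{\mathcal L}_{S_{\mathbf i^c}}(h_a),\ \frac1{|\mathbf i^c|}\Big[\ln\binom n{|\mathbf i|}+\ln\frac{2\sqrt{|\mathbf i^c|}}{\zeta(|\mathbf i|)P_{M(\mathbf i)}(\sigma)\delta}\Big]\right),$$
*where $\mathrm{kl}^{-1}(u,\epsilon)=\sup\{p:\mathrm{kl}(u,p)\le\epsilon\}$.*

### 2.2 Certificates and their width

A *certificate* is a real function $\mathcal B(S,a)$. It is *valid at level $\delta$* for $\mathcal D$ if, with probability at least $1-\delta$, we have $\mathcal L(h_a)\le\mathcal B(S,a)$ for all $a\in\mathcal A$. Its *width* is
$$\sup_{a\in\mathcal A}\frac{|\mathbf i^c|}{n}\Big(\mathcal B(S,a)-\widehat{\mathcal L}_{S_{\mathbf i^c}}(h_a)\Big).$$
Without messages, for fixed $\delta$, $k\to\infty$ and $k=o(n)$, Pinsker's inequality shows that Theorem 1 has width at most $(1+o(1))\sqrt{\Lambda/2n}$. This value is reached when $|\mathbf i|=k$ and the empirical loss is near $1/2$.

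We compare three quantities:
$$\begin{aligned}
\Gamma(S)&=\sup_{a\in\mathcal A}\frac1n\sum_{j\notin\mathbf i}g(h_a,z_j),\\
\mu(S)&=\mathbb E_{S'}\sup_{a\in\mathcal A}\frac1n\sum_{j=1}^n g(h_a,z'_j),\\
\mathrm{Rad}(S)&=\mathbb E_\xi\sup_{a\in\mathcal A}\frac1n\sum_{j=1}^n\xi_j\,\ell(h_a,z_j),
\end{aligned}$$
where the $\xi_j$ are independent uniform signs.

The *largest gap* $\Gamma$ is what a certificate must cover. On the event that a certificate holds, its width is at least $\Gamma$. Conversely, an upper bound on $\Gamma$ gives a certificate of that width. The *decoupled gap* $\mu$ is the expected uniform deviation of $\mathcal H_S$, regarded as a fixed class. Finally, $\mathrm{Rad}$ is the empirical Rademacher complexity (Koltchinskii, 2001; Bartlett and Mendelson, 2002) of $\mathcal H_S$ on $S$ itself. It is the only one of the three that does not involve $\mathcal D$.

## 3 A GENERAL DECOUPLING BOUND

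Our main theorem makes no assumption on the reconstruction function.

**Theorem 2.** *For any distribution $\mathcal D$, any reconstruction function $\mathcal R$, any loss with values in $[0,1]$ and any $\delta\in(0,1]$, each of the inequalities*
$$\Gamma(S)\le\mu(S)+\frac kn+\sqrt{\frac{\ln(1/\delta)}{2n}},\tag{1}$$
$$\Gamma(S)\ge\mu(S)-\frac{4k}n-\sqrt{\frac{\ln(1/\delta)}{n}}\tag{2}$$
*holds with probability at least $1-\delta$. Moreover,*
$$-4k/n\le\mathbb E[\Gamma(S)-\mu(S)]\le k/n.\tag{3}$$
*All three statements remain true if a uniformly bounded penalty, depending on $a$ and $S_{\mathbf i}$, is subtracted inside the suprema that define $\Gamma$ and $\mu$.*

*Proof Sketch.* Each point $z_t$ evaluates the predictors that do not use it and helps build the others. We separate these roles one index at a time. A fresh point $z'_t$ takes over the evaluation, and $z_t$ remains available for reconstruction only with probability $q=e^{-\lambda}$.

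Among predictors that do not use $z_t$, changing the evaluation point changes the best exponentiated score by a factor of at most $1/q$. Charging a factor $q$ for each compression point therefore pays for any correlation between the two roles. A second correlation arises because $z_t$ can increase $\mu(S)$ by far more than $1/n$. The random removal of $z_t$ compensates for this one. The exponential moment thus never decreases along the sequence, and at the end the class is independent of the evaluation sample. For (2), we run a similar argument on a ratio of two suprema. ∎

One-at-a-time replacement is Lindeberg's device. Discarding points that a compression set is likely to avoid is related to arguments for stable schemes (Bousquet et al., 2020; Campi and Garatti, 2023). Classical decoupling (de la Peña, 1992) concerns sums over tuples and loses a multiplicative factor that grows with their length. Here we take a supremum over tuples, and the loss is additive.

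Inequality (1) is the bounded-differences bound for a fixed class, plus $k/n$. As usual, replacing $\delta$ by $\zeta(k)\delta$ lets $k$ depend on the data. In the DistilBERT experiment of Bazinet et al. (2025), $n=144{,}000$, $k\approx1138$ and $\delta=0.01$. The last two terms of (1) then total about 1.6 percentage points, including this replacement. The reported certificate exceeds the training error by 9.2 points. The difference is needed only if $\mathcal H_S$ would overfit an independent sample by that much.

The next theorem replaces $\mu$ by an observable quantity. Both directions of Theorem 2 are used to prove each of its halves.

**Theorem 3.** *In the setting of Theorem 2, without penalty, let*
$$\rho=\frac{6k}n+3\sqrt{\frac{\ln(2/\delta)}n}.$$
*With probability at least $1-\delta$, we have $\Gamma(S)\le2(\mathrm{Rad}(S)+\rho)$ and*
$$\forall\beta>0:\quad\Gamma(S)\le e^{2\beta}\Big(\mathrm{Rad}(S)+\frac\Lambda{\beta n}+\rho\Big).\tag{4}$$
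*With probability at least $1-\delta$, we have*
$$\forall\beta>0:\quad\mathrm{Rad}(S)\le e^{2\beta}\Big(\Gamma(S)+\frac\Lambda{\beta n}+\rho\Big).\tag{5}$$

The first bound contains no binomial coefficient and allows infinitely many messages. In (4) and (5), the term $\Lambda/n$ appears without its square root, and the leading factor can be brought arbitrarily close to one. This determines how far Theorem 1 can be improved.

**Corollary 4.** *Suppose that $\Lambda\le n$ and let $\eta=7(\Lambda/n)^{3/4}+3\rho$. For every reconstruction function:*

1. *The certificate $\widehat{\mathcal L}_{S_{\mathbf i^c}}(h_a)+\frac n{|\mathbf i^c|}(\mathrm{Rad}(S)+\eta)$ has width $\mathrm{Rad}(S)+\eta$ and is valid at level $\delta$ for every distribution.*
2. *For every $\mathcal D$, any certificate valid at level $\delta$ for $\mathcal D$ has width at least $\mathrm{Rad}(S)-\eta$, with probability at least $1-2\delta$.*

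The competitor in the second statement may be designed with full knowledge of $\mathcal D$. For fixed $\delta$, we have $\eta=o(\sqrt{\Lambda/n})$ whenever $\Lambda\to\infty$ and $\Lambda=o(n)$. In this range, the fraction of the width $\sqrt{\Lambda/2n}$ that is necessary is $\mathrm{Rad}(S)/\sqrt{\Lambda/2n}+o(1)$.

Decoupling also extends to the unbounded losses considered by Bazinet et al. (2025).

**Corollary 5.** *Suppose that there are no messages and that the loss is real-valued, with $\mathbb E_z e^{\lambda g(h,z)}\le e^{\lambda^2\varsigma^2/2}$ for all $h$ and all $\lambda\in\mathbb R$. Let $\tau=\sqrt{2\ln(en/k)}$. With probability at least $1-\delta$,*
$$|\Gamma(S)-\mu(S)|\le\varsigma\tau\left(\frac{14k+\ln(3/\delta)}n+2\sqrt{\frac{\ln(3/\delta)}n}\right).$$

Their sub-Gaussian bound (Corollary 7), optimally tuned, has width about $\varsigma\tau\sqrt{k/n}$. The error above is of smaller order when $k\to\infty$ and $k=o(n)$.

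### 3.1 Behavior at small empirical loss

When the empirical loss is near zero, a remainder of order $1/\sqrt n$ is too large. It can be avoided with the comparator of Catoni (2007),
$$\Delta_C(u,p)=-\ln\big(1-p(1-e^{-C})\big)-Cu.$$
In the spirit of Shtarkov (1987), define the effective number of predictors
$$N_C(S)=\mathbb E_{S'}\sup_{h\in\mathcal H_S}\exp\big(n\Delta_C(\widehat{\mathcal L}_{S'}(h),\mathcal L(h))\big).$$

**Corollary 6.** *In the setting of Theorem 2, fix $C>0$. Then $N_C(S)\le|\mathcal H_S|$ and, with probability at least $1-\delta$,*
$$\forall a\in\mathcal A:\quad\Delta_C\big(\widehat{\mathcal L}_{S_{\mathbf i^c}}(h_a),\mathcal L(h_a)\big)\le\frac1n\Big[2Ck+\ln\frac{N_C(S)}\delta\Big].$$
*Moreover,*
$$\Big|\,\mathbb E\sup_{a\in\mathcal A}\Delta_C\big(\widehat{\mathcal L}_{S_{\mathbf i^c}}(h_a),\mathcal L(h_a)\big)-\mathbb E\sup_{h\in\mathcal H_S}\Delta_C\big(\widehat{\mathcal L}_{S'}(h),\mathcal L(h)\big)\Big|\le\frac{5Ck}n.$$

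With $C=1$, a predictor with zero loss on $S_{\mathbf i^c}$ has risk at most $\frac{1.6}n[2k+\ln(N_1(S)/\delta)]$. The usual factor $\ln(n/k)$ can therefore be necessary only when $\mathcal H_S$ is itself rich.

## 4 EXAMPLES

Throughout this section, $k\to\infty$ and $k=o(n)$.

### 4.1 Support vector machines

Let $x\sim\mathcal N(0,I_d)$, let $y$ be an independent uniform sign, and use the zero-one loss. Let $\mathcal R$ be the hard-margin SVM through the origin, without messages. It returns $x\mapsto\operatorname{sign}\langle w_{\mathbf i},x\rangle$, where $w_{\mathbf i}$ is the point of smallest norm in the convex hull of $\{y_jx_j:j\in\mathbf i\}$. If $\mathbf i=\emptyset$ or $w_{\mathbf i}=0$, it returns a fixed linear classifier.

**Theorem 7.** *Both $\Gamma(S)/\sqrt{\Lambda/2n}$ and $\mathrm{Rad}(S)/\sqrt{\Lambda/2n}$ converge in probability to $1$ if $d/\Lambda\to\infty$, and to $0$ if $d/\Lambda\to0$.*

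The second case is classical VC theory. In the first, Pinsker's inequality gives a compression set with $\widehat{\mathcal L}_{S_{\mathbf i^c}}<\mathcal L=1/2$ and
$$|\mathbf i^c|\,\mathrm{kl}(\widehat{\mathcal L}_{S_{\mathbf i^c}},\mathcal L)\ge2n\Gamma^2=(1-o(1))\Lambda.$$
If $\ln\binom n{|\mathbf i|}$ is multiplied by any constant smaller than one, Theorem 1 therefore fails with probability tending to one. Compared with the uniform-deviation lower bound of Hanneke and Kontorovich (2019), this gives the exact constant, and for a standard learning algorithm.

### 4.2 Kernel smoothers

Let $\mathcal R(S_{\mathbf i})(x)=|\mathbf i|^{-1}\sum_{j\in\mathbf i}y_jK(x_j,x)$ and $\mathcal R(\emptyset)=0$. Assume that $|y|\le1$ and $|K|\le1$, and that the loss is 1-Lipschitz in the prediction. The similarity $K$ need not be positive definite.

The class $\mathcal H_S$ lies in the convex hull of $n+1$ functions bounded by one. Facts (F3) and (F4) of Appendix A give $\mathrm{Rad}(S)\le\sqrt{2\ln(n+1)/n}$. For $k=\lfloor\sqrt n\rfloor$, Theorem 3 thus gives width $n^{-1/2}$ where the union bound gives $n^{-1/4}$, up to logarithms. No enumeration of compression sets is needed.

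### 4.3 Predictors that need a ghost sample

The previous example is also within reach of ghost-sample bounds such as Theorem 1 of Foster et al. (2019). The following one is not, for a ghost sample of size $n$.

Take the setting of Section 4.1 with $d/\Lambda\to\infty$ and $k$ even. Mark each point independently with probability $k/(3n)$. If $S_{\mathbf i}$ has at least $k/2$ marked points, let $\mathcal R$ train the SVM on its unmarked points. Otherwise, let it return a fixed classifier.

With probability tending to one, $S$ has fewer than $k/2$ marks. Then $\mathrm{Rad}(S)=0$, and Theorem 3 gives width $O(k/n+1/\sqrt n)$. However, $S\cup S'$ has at least $k/2$ marks with probability tending to one. The class it generates then contains every SVM trained on at most $k/2$ unmarked points of $S$. By Theorem 7, its Rademacher complexity is of order $\sqrt{\Lambda/n}$.

### 4.4 The cost of a compression point

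The additive term of Theorem 2 is necessary in both directions.

**Proposition 8.** *There are distributions and reconstruction functions with $\mathbb E[\Gamma-\mu]\ge(1-o(1))k/n$, and others with $\mathbb E[\Gamma-\mu]\le-(1-o(1))k/n$.*

In (3), the upper constant $1$ is therefore optimal, and the best lower constant lies between $1$ and $4$. The first construction resembles one that Garatti and Campi (2026, Appendix B) use for stable schemes.

## 5 CONCLUSION

Predictors reconstructed from $k$ training points generalize, uniformly, as if they had been chosen before seeing the data, up to $O(k/n)$ and the usual sampling error. The narrowest uniform certificate is consequently their empirical Rademacher complexity, up to lower-order terms. The bound of Bazinet et al. (2025) attains this optimum for the high-dimensional SVM and can miss it by a polynomial factor for other models.

Our lower bounds concern certificates that cover all compression sets. A certificate tied to one stable selection rule can be smaller. The constants in Theorem 3 are not optimized, and computing $\mathrm{Rad}(S)$ exactly requires a search over compression sets. We therefore claim no numerical improvement for neural networks. Efficient upper bounds on $\mathrm{Rad}(S)$ for such models, and an observable counterpart of $N_C(S)$, remain open.

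## A RESULTS FROM THE LITERATURE

Fact (F6) is from Davidson and Szarek (2001). The others can be found in Boucheron et al. (2013).

- **(F1) Bounded differences.** If a function $F$ of $n$ independent variables changes by at most $1$ when one variable changes, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{n\lambda^2/8}$ for all $\lambda\in\mathbb R$.
- **(F2) Symmetrization.** For independent, centered, bounded processes $v_j$ on a countable index set, $\mathbb E\sup_a\sum_jv_{j,a}\le2\,\mathbb E\sup_a\sum_j\xi_jv_{j,a}$.
- **(F3) Maxima.** If each of $X_1,\dots,X_N$ satisfies $\mathbb Ee^{\lambda X_a}\le e^{\lambda^2v/2}$ for all $\lambda>0$, then $\mathbb E\max_aX_a\le\sqrt{2v\ln N}$. For independent standard Gaussians, $\mathbb E\max_aX_a\sim\sqrt{2\ln N}$.
- **(F4) Contraction.** For bounded $T\subseteq\mathbb R^n$ and 1-Lipschitz maps $\phi_j$, $\mathbb E\sup_{u\in T}\sum_j\xi_j\phi_j(u_j)\le\mathbb E\sup_{u\in T}\sum_j\xi_ju_j$.
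- **(F5) Sudakov–Fernique.** If centered Gaussian vectors satisfy $\mathbb E(Y_a-Y_b)^2\le\mathbb E(X_a-X_b)^2$ for all $a,b$, then $\mathbb E\max_aY_a\le\mathbb E\max_aX_a$.
- **(F6) Gaussian matrices.** Consider a $d\times p$ matrix, $p\le d$, with independent $\mathcal N(0,1/d)$ entries. With probability at least $1-2e^{-dt^2/2}$, all its singular values are within $\sqrt{p/d}+t$ of $1$.
- **(F7) VC bound.** A class of VC dimension $d$ satisfies $\mathbb E\sup_h|\mathcal L(h)-\widehat{\mathcal L}_S(h)|=O(\sqrt{d/n})$ for the zero-one loss.

## B PROOFS

### B.1 Proof of the decoupling bound

We work with unnormalized sums and allow signs, which Theorem 3 will need. Fix $\xi\in\{-1,1\}^n$ and put $f_j(h,z)=\xi_jg(h,z)$. Then
$$\mathbb E_zf_j(h,z)=0,\qquad|f_j(h,z)|\le1,\qquad|f_j(h,z)-f_j(h,z')|\le1.\tag{6}$$
Let $c_a$ be a uniformly bounded function of $S_{\mathbf i}$. For $I\subseteq[n]$, let $\mathcal A_I=\{a\in\mathcal A:\mathbf i\subseteq I\}$. This set is nonempty because $\mathbf i=\emptyset$ is allowed. Define
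$$G=\sup_{a\in\mathcal A}\Big[\sum_{j\notin\mathbf i}f_j(h_a,z_j)-c_a\Big],\qquad F_I(S')=\sup_{a\in\mathcal A_I}\Big[\sum_{j=1}^nf_j(h_a,z'_j)-c_a\Big].$$
Put $m_I=\mathbb E_{S'}F_I(S')$ and $m=m_{[n]}$. The quantity $m_I$ depends only on $S_I$ and is nondecreasing in $I$.

**Lemma 9.** *Let $\lambda>0$ and $q=e^{-\lambda}$. Let $J\subseteq[n]$ contain each index with probability $q$, independently of the other indices and of $S,S',S''$.*

*(a) Let $w_I\ge0$ be bounded functions of $S_I$, with $w_{I'}\le w_I$ whenever $I\subseteq I'$. Then*
$$\mathbb E\big[w_{[n]}\,e^{\lambda(G-k)}\big]\le\mathbb E\big[w_J\,e^{\lambda F_J(S')}\big].$$

*(b) We have*
$$\mathbb E\,e^{\lambda(F_{[n]}(S'')-G-4k)}\le\mathbb E\,e^{\lambda(F_J(S'')-F_J(S'))}.$$

*Proof.* Let $b_j=\mathbb 1[j\in J]$. For $0\le t\le n$, define
$$I_t=(J\cap[t])\cup\{t+1,\dots,n\},\qquad\nu_t(a)=|\{j\in\mathbf i:j>t\}|,$$
$$s_t(a)=\sum_{j\le t}f_j(h_a,z'_j)+\sum_{j>t,\ j\notin\mathbf i}f_j(h_a,z_j)-c_a.$$

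To compare stages $t-1$ and $t$, condition on all variables except $(z_t,z'_t,b_t)$, which we abbreviate $(z,z',b)$. Let $I=I_{t-1}\setminus\{t\}$. Then $I_{t-1}=I\cup\{t\}$, while $I_t=I\cup\{t\}$ if $b=1$ and $I_t=I$ if $b=0$.

Call $a\in\mathcal A_{I\cup\{t\}}$ *old* if $t\notin\mathbf i$ and *new* otherwise. Let $r(a)$ be $s_t(a)$ without its term $j=t$, so that $s_t(a)=r(a)+f_t(h_a,z')$.

- For old $a$, the conditioning fixes $h_a$ and $r(a)$. We have $s_{t-1}(a)=r(a)+f_t(h_a,z)$ and $\nu_{t-1}(a)=\nu_t(a)$.
- For new $a$, both $h_a$ and $r(a)$ are functions of $z$ alone. We have $s_{t-1}(a)=r(a)$ and $\nu_{t-1}(a)=\nu_t(a)+1$.

**Part (a).** Let
$$\Phi_t=w_{I_t}\sup_{a\in\mathcal A_{I_t}}e^{\lambda(s_t(a)-\nu_t(a))}.$$
Since $\Phi_0\ge w_{[n]}e^{\lambda(G-k)}$ and $\Phi_n=w_Je^{\lambda F_J(S')}$, it suffices to show $\mathbb E\Phi_{t-1}\le\mathbb E\Phi_t$ under the conditioning above. Put
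$$A(u)=\sup_{a\text{ old}}e^{\lambda(r(a)-\nu_t(a)+f_t(h_a,u))},\qquad\bar A=\mathbb E_{u\sim\mathcal D}A(u),\qquad B(z)=\sup_{a\text{ new}}e^{\lambda(r(a)-\nu_t(a))}.$$
By (6), $A(u)\ge qA(u')$ for all $u,u'$, so $A(z)-q\bar A\ge0$. Using also $w_{I\cup\{t\}}\le w_I$, we obtain
$$\begin{aligned}
\Phi_{t-1}&=w_{I\cup\{t\}}\max\{A(z),qB(z)\}\\
&\le w_I\big(A(z)-q\bar A\big)+q\,w_{I\cup\{t\}}\max\{\bar A,B(z)\}.
\end{aligned}$$
The weight $w_I$ does not depend on $z$. Hence
$$\mathbb E\Phi_{t-1}\le(1-q)\,w_I\bar A+q\,\mathbb E_z\big[w_{I\cup\{t\}}\max\{\bar A,B(z)\}\big].\tag{7}$$

If $b=0$, then $\Phi_t=w_IA(z')$, whose mean is $w_I\bar A$. If $b=1$, fix $z$ and average the supremum in $\Phi_t$ over $z'$. The old pairs show that this average is at least $\bar A$. The new pairs show that it is at least $B(z)$, because $\mathbb E_{z'}e^{\lambda f_t(h_a,z')}\ge1$ by Jensen's inequality. Thus $\mathbb E\Phi_t$ is at least the right-hand side of (7).

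**Part (b).** Let $p(a)=\sum_jf_j(h_a,z''_j)-c_a$ and
$$\Psi_t=\sup_{a\in\mathcal A_{I_t}}e^{\lambda(p(a)-2\nu_t(a))}\cdot\inf_{a\in\mathcal A_{I_t}}e^{-\lambda(s_t(a)+2\nu_t(a))}.$$
We have $\Psi_0\ge e^{\lambda(F_{[n]}(S'')-G-4k)}$ and $\Psi_n=e^{\lambda(F_J(S'')-F_J(S'))}$. It again suffices to compare consecutive stages, with $S''$ included in the conditioning.

Let $P_0$ and $P$ be the suprema of $e^{\lambda(p(a)-2\nu_t(a))}$ over old and new pairs respectively, and put
$$U(u)=\inf_{a\text{ old}}e^{-\lambda(r(a)+2\nu_t(a)+f_t(h_a,u))},\qquad V=q\inf_{a\text{ new}}e^{-\lambda(r(a)+2\nu_t(a))}.$$
The conditioning fixes $P_0$ and the function $U$, whereas $P$ and $V$ depend on $z$. By (6), $U(u)\ge qU(u')$ for all $u,u'$. With this notation,
$$\Psi_{t-1}=\max\{P_0,q^2P\}\,\min\{U(z),qV\}.$$
If $b=0$, then $\Psi_t=P_0U(z')$. If $b=1$, then $f_t\le1$ gives $\Psi_t\ge\max\{P_0,P\}\min\{U(z'),V\}$.

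We claim that, for all $z$ and $z'$,
$$\Psi_{t-1}\le P_0\big(U(z)-qU(z')\big)+q\max\{P_0,P\}\min\{U(z'),V\}.\tag{8}$$
The first term on the right is nonnegative. If $P_0\ge q^2P$, then (8) follows from
$$\min\{U(z),qV\}\le\big(U(z)-qU(z')\big)+q\min\{U(z'),V\}.$$
Otherwise, it follows from
$$\Psi_{t-1}=qP\min\{qU(z),q^2V\}\le qP\min\{U(z'),V\}.$$
Since $z$ and $z'$ have the same law, the first term of (8) has mean $(1-q)P_0\,\mathbb EU(z')$. Taking expectations gives $\mathbb E\Psi_{t-1}\le\mathbb E\Psi_t$. ∎

*Proof of Theorem 2.* Given $(S,J)$, the function $F_J$ satisfies the hypothesis of (F1). Lemma 9(a) with $w_I=e^{-\lambda m_I}$ therefore gives
$$\mathbb Ee^{\lambda(G-m-k)}\le e^{n\lambda^2/8}.\tag{9}$$
In Lemma 9(b), apply Jensen's inequality over $S''$ on the left. On the right, apply (F1) to $F_J(S'')-m_J$ and to $m_J-F_J(S')$, which are conditionally independent. This gives
$$\mathbb Ee^{\lambda(m-G-4k)}\le e^{n\lambda^2/4}.\tag{10}$$
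Take all signs equal to $1$ and let $c_a$ be $n$ times the penalty, so that $G=n\Gamma$ and $m=n\mu$. Markov's inequality with the best $\lambda$ yields (1) and (2). Applying Jensen's inequality to (9) and (10), and letting $\lambda\to0$, yields (3). ∎

### B.2 Proof of the empirical bounds

For a finite class, the factor $2$ in (F2) can be removed at an additive cost. The proof uses Lindeberg replacement in a log-sum-exp, as in Chatterjee (2005) and Chernozhukov et al. (2013).

**Lemma 10.** *Let $v_1,\dots,v_n$ be independent centered random vectors in $[-1,1]^N$. Let $\xi_j$ be uniform signs and $\gamma_j$ standard Gaussians, all independent of each other and of the $v_j$. Put*
$$W=\mathbb E\max_a\sum_jv_{j,a},\qquad W_\xi=\mathbb E\max_a\sum_j\xi_jv_{j,a},\qquad W_\gamma=\mathbb E\max_a\sum_j\gamma_jv_{j,a}.$$
*For every $\beta>0$,*
$$e^{-2\beta}W\le W_\xi+\frac{\ln N}\beta,\qquad e^{-2\beta}\max\{W_\xi,W_\gamma\}\le W+\frac{\ln N}\beta.$$

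*Proof.* Fix a probability vector $\pi$ and $v\in[-1,1]^N$. Let $\bar v$ and $\kappa$ be the mean and variance of $v$ under $\pi$, and let
$$\psi(t)=\ln\sum_a\pi_ae^{t(v_a-\bar v)}.$$
Then $\psi(0)=\psi'(0)=0$. Also, $\psi''(t)$ is the variance of $v$ under a law whose density with respect to $\pi$ lies in $[e^{-2|t|},e^{2|t|}]$. A variance is the minimum over $c$ of the mean of $(v-c)^2$, so $e^{-2|t|}\kappa\le\psi''(t)\le e^{2|t|}\kappa$.

Set $\beta'=\beta e^{-2\beta}$. For any choices of signs,
$$\psi(\pm\beta')\le\tfrac12\beta^2e^{-2\beta}\kappa\le\psi(\pm\beta).$$
Jensen's inequality, together with $e^x-1\le xe^x$ and $\beta'^2\le\beta$, also gives
$$\mathbb E_\gamma\psi(\beta'\gamma)\le\ln\sum_a\pi_ae^{\beta'^2(v_a-\bar v)^2/2}\le\tfrac12\beta'^2e^{2\beta'^2}\kappa\le\psi(\beta).$$

Let $(\epsilon'_j,\epsilon_j)$ be one of $(1,\xi_j)$, $(\xi_j,1)$ and $(\gamma_j,1)$, with the same choice for all $j$. In $\mathbb E\ln\sum_a\exp(\sum_j\beta'\epsilon'_jv_{j,a})$, replace $\beta'\epsilon'_j$ by $\beta\epsilon_j$ one index at a time.

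At step $j$, the other terms determine a probability vector $\pi$ that is independent of $(v_j,\epsilon_j,\epsilon'_j)$. A term $tv_j$ contributes $t\bar v_j+\psi(t)$ to the logarithm. The linear part has mean zero both before and after the replacement, and the mean of the $\psi$ part does not decrease. Hence
$$\beta'\,\mathbb E\max_a\sum_j\epsilon'_jv_{j,a}\le\mathbb E\ln\sum_ae^{\beta\sum_j\epsilon_jv_{j,a}}\le\beta\,\mathbb E\max_a\sum_j\epsilon_jv_{j,a}+\ln N.$$
Divide by $\beta$. ∎

*Proof of Theorem 3.* Take $c_a=0$, and let $\bar G$ and $\bar m$ be the averages of $G$ and $m$ over uniform signs $\xi$. By Jensen's inequality, (9) and (10) hold for $(\bar G,\bar m)$. For every $a$,
$$\sum_{j\notin\mathbf i}\xi_jg(h_a,z_j)=-\sum_{j=1}^n\xi_j\big(\ell(h_a,z_j)-\tfrac12\big)+\big(\mathcal L(h_a)-\tfrac12\big)\sum_{j=1}^n\xi_j-\sum_{j\in\mathbf i}\xi_jg(h_a,z_j).$$
The expected supremum of the first term on the right is $n\,\mathrm{Rad}$. Therefore
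$$|\bar G-n\,\mathrm{Rad}|\le k+\sqrt n/2.$$

Given $S$, apply (F2) and Lemma 10 to $v_{j,a}=g(h_a,z'_j)$. For every $S$ and every $\beta>0$,
$$n\mu\le2\bar m,\qquad n\mu\le e^{2\beta}(\bar m+\Lambda/\beta),\qquad\bar m\le e^{2\beta}(n\mu+\Lambda/\beta).\tag{11}$$
The last two inequalities are trivial when $\Lambda=\infty$.

Let $s=\ln(2/\delta)$. With probability at least $1-\delta$, both
$$n\Gamma\le n\mu+k+\sqrt{ns/2}\quad\text{and}\quad\bar m\le n\,\mathrm{Rad}+5k+\sqrt n/2+\sqrt{ns}.$$
Likewise, with probability at least $1-\delta$, both
$$n\,\mathrm{Rad}\le\bar m+2k+\sqrt n/2+\sqrt{ns/2}\quad\text{and}\quad n\mu\le n\Gamma+4k+\sqrt{ns}.$$
Since $s\ge\ln2$, the error terms in each pair sum to at most $6k+3\sqrt{ns}=n\rho$. Combining each pair with (11) proves the theorem. ∎

### B.3 Proofs of the corollaries

*Proof of Corollary 4.* Let $x=\Lambda/n\le1$ and $\beta=x^{1/4}/2$. Centering the losses at $1/2$ and applying (F3) gives $0\le\mathrm{Rad}\le\sqrt{x/2}$. Since $e^{2\beta}\le1+(e-1)x^{1/4}\le e$, inequality (4) gives
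$$\Gamma\le\mathrm{Rad}+\Big(\frac{e-1}{\sqrt2}+2e\Big)x^{3/4}+e\rho\le\mathrm{Rad}+\eta.$$
This is the first statement. Since $e^{-2\beta}\ge1-x^{1/4}$, inequality (5) gives $\Gamma\ge\mathrm{Rad}-3x^{3/4}-\rho\ge\mathrm{Rad}-\eta$. A valid certificate has width at least $\Gamma$ with probability at least $1-\delta$. A union bound gives the second statement. ∎

*Proof of Corollary 5.* By scaling, take $\varsigma=1$. Let $g_\tau$ be $g$ clipped to $[-\tau,\tau]$, and put $r=g-g_\tau$ and $r^\circ=r-\mathbb E_zr$. Then $g=(g_\tau-\mathbb E_zg_\tau)+r^\circ$. Let $s=\ln(3/\delta)$.

Apply Theorem 2 to the loss $(\tau-g_\tau)/(2\tau)\in[0,1]$. With probability at least $1-2\delta/3$, the versions of $n\Gamma$ and $n\mu$ built from $g_\tau-\mathbb E_zg_\tau$ differ by at most $2\tau(4k+\sqrt{ns})$.

For the remainder, the tail bound $\mathbb P(|g|>u)\le2e^{-u^2/2}$ gives
$$\mathbb E_ze^{\tau|r|/2}\le1+\tau\int_0^\infty e^{\tau u/2-(\tau+u)^2/2}\,du\le1+2e^{-\tau^2/2}=1+\frac{2k}{en}.$$
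By Jensen's inequality, $\mathbb E_ze^{\tau|r^\circ|/2}\le(\mathbb E_ze^{\tau|r|/2})^2\le e^{2k/n}$. We also have $\tau^2\ge2$ and $\Lambda+2k\le3k\tau^2/2$. Condition on $S_{\mathbf i}$ for each $a$ and take a union bound. With probability at least $1-\delta/3$,
$$\max_a\sum_{j\notin\mathbf i}|r^\circ(h_a,z_j)|\le\frac2\tau(\Lambda+2k+s)\le\tau(3k+s).$$
The same moment bound gives $\mathbb E_{S'}\max_a\sum_j|r^\circ(h_a,z'_j)|\le3k\tau$. Adding the three errors proves the claim. ∎

*Proof of Corollary 6.* By convexity, $e^{-C\ell}\le1-\ell(1-e^{-C})$. Each fixed $h$ therefore satisfies $\mathbb E_{S'}e^{n\Delta_C(\widehat{\mathcal L}_{S'}(h),\mathcal L(h))}\le1$, and so $N_C(S)\le|\mathcal H_S|$.

Take all signs equal to $1$ and
$$c_a=n\mathcal L(h_a)+\frac nC\ln\big(1-\mathcal L(h_a)(1-e^{-C})\big).$$
Then $CF_I(S')=\sup_{a\in\mathcal A_I}n\Delta_C(\widehat{\mathcal L}_{S'}(h_a),\mathcal L(h_a))$. Writing $u=\widehat{\mathcal L}_{S_{\mathbf i^c}}(h_a)$ and $p=\mathcal L(h_a)$, we also have
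$$C\Big[\sum_{j\notin\mathbf i}g(h_a,z_j)-c_a\Big]=n\Delta_C(u,p)+C|\mathbf i|(u-p).$$
Thus $CG$ is within $Ck$ of $\sup_an\Delta_C(u,p)$.

Lemma 9(a), with $\lambda=C$ and $w_I=1/\mathbb E_{S'}e^{CF_I(S')}$, gives $\mathbb E[e^{C(G-k)}/N_C(S)]\le1$. Markov's inequality proves the first claim. The second follows from (3) with this penalty. ∎

### B.4 Proofs for the examples

*Proof of Theorem 7.* We have $\Lambda\sim k\ln(n/k)$. Hence $\Lambda\to\infty$, $\Lambda=o(n)$ and $k/n=o(\sqrt{\Lambda/n})$. The proof of Corollary 4 gives $|\Gamma-\mathrm{Rad}|\le\eta$ with probability at least $1-2\delta$, so it suffices to treat $\Gamma$.

If $d=o(\Lambda)$, use $|\Gamma|\le k/n+\sup_h|\mathcal L(h)-\widehat{\mathcal L}_S(h)|$, with the supremum over linear classifiers, and apply (F7).

Now let $d/\Lambda\to\infty$. Hoeffding's inequality and a union bound give the upper bound on $\Gamma$. By (2) with $\delta=1/\Lambda$, it remains to show that $\mu(S)\ge(1-o(1))\sqrt{\Lambda/2n}$ with probability tending to one.

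*Geometry of the class.* Let $Q$ be the matrix with columns $y_jx_j/\sqrt d$. Apply (F6) with $t=\sqrt{6\Lambda/d}$ to each of the at most $e^{2\Lambda}$ column sets $\mathbf i\cup\mathbf i'$. With probability at least $1-2e^{-\Lambda}$,
$$\|Q\alpha\|=(1+o(1))\|\alpha\|\tag{12}$$
uniformly over vectors $\alpha$ with at most $2k$ nonzero coordinates. Fix such an $S$, and consider only sets of size exactly $k$.

The vector $w_{\mathbf i}$ is a positive multiple of $Q\alpha_{\mathbf i}$, where $\alpha_{\mathbf i}$ minimizes $\|Q\alpha\|$ over probability vectors supported on $\mathbf i$. Let $u_{\mathbf i}$ be the uniform such vector. By (12), $\|\alpha_{\mathbf i}\|^2\le(1+o(1))/k$, and so
$$\|\alpha_{\mathbf i}-u_{\mathbf i}\|^2=\|\alpha_{\mathbf i}\|^2-1/k=o(1/k).$$
Write $\omega=|\mathbf i\cap\mathbf i'|/k$. By polarization in (12), the cosine of the angle between $w_{\mathbf i}$ and $w_{\mathbf i'}$ is $\omega+o(1)$, uniformly over pairs. The two classifiers therefore disagree with probability
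$$\frac{\arccos\omega}\pi+o(1)\ge\frac{1-\omega}2-o(1),$$
where we used the concavity of $\arccos$ on $[0,1]$. By Hoeffding's inequality and a union bound, there is $\varepsilon=o(1)$ such that, with probability tending to one over $S'$, every pair disagrees on at least $n(1-\omega)/2-\varepsilon n$ points of $S'$.

*Gaussian comparison.* Fix such an $S'$. With independent standard Gaussians $\gamma_j,\gamma'_j$, define
$$X_{\mathbf i}=\sum_{j=1}^n\gamma_j\,g(\mathcal R(S_{\mathbf i}),z'_j),\qquad Y_{\mathbf i}=\sqrt{\frac n{4k}}\sum_{j\in\mathbf i}\gamma'_j.$$
All true risks equal $1/2$, so $\mathbb E(X_{\mathbf i}-X_{\mathbf i'})^2$ is the number of disagreements on $S'$. Also, $\mathbb E(Y_{\mathbf i}-Y_{\mathbf i'})^2=n(1-\omega)/2$. Add independent $\mathcal N(0,\varepsilon n/2)$ variables to the $X_{\mathbf i}$. Then (F5) and (F3) give
$$\mathbb E\max X_{\mathbf i}\ge\mathbb E\max Y_{\mathbf i}-\sqrt{\varepsilon n\Lambda}.$$
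Choosing the largest $\gamma'_j$ in each of $k$ disjoint blocks of size $\lfloor n/k\rfloor$ shows that
$$\mathbb E\max Y_{\mathbf i}\ge(1-o(1))\sqrt{\frac n{4k}}\,k\sqrt{2\ln(n/k)}=(1-o(1))\sqrt{n\Lambda/2}.$$
For every other $S'$, we have $\mathbb E_\gamma\max X_{\mathbf i}\ge0$. Average over $S'$ and apply Lemma 10 with $\beta=(\Lambda/n)^{1/4}$. Since $\Lambda/\beta=o(\sqrt{n\Lambda})$, we obtain $n\mu(S)\ge(1-o(1))\sqrt{n\Lambda/2}$. ∎

*Proof of Proposition 8.* Let $x$ be uniform on $[0,1]$, let $y=0$, and let $\ell(h,z)=|h(x)-y|$ for binary-valued $h$. We use that a binomial variable $N$ of mean $\nu$ satisfies $\mathbb E(N-\nu)_+=\mathbb E(\nu-N)_+\le\sqrt\nu/2$.

For the first claim, let $E=[0,k/n]$. Let $\mathcal R$ return $\mathbb 1_E$ if all compression points lie in $E$, and $0$ otherwise. Then $n\mu\le\sqrt k/2$. Let $N$ count the datapoints in $E$, and put $\min\{N,k\}$ of them in the compression set. This gives $n\Gamma\ge k-k^2/n-(N-k)_+$. Hence
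$$n\,\mathbb E[\Gamma-\mu]\ge k-k^2/n-\sqrt k.$$

For the second claim, let $E=[0,2k/n]$ and $E'=(2k/n,4k/n]$. A message is a finite union $\sigma\subseteq E'$ of intervals with rational endpoints. Let $\mathcal R$ return $1-\mathbb 1_{E\cup\sigma}$ if the compression set consists of exactly $k$ points of $E$, and $0$ otherwise. In the first case, $g=\mathbb 1_{E\cup\sigma}-|E|-|\sigma|$, where $|\cdot|$ denotes length.

By Chebyshev's inequality, $E$ contains at least $k$ datapoints with probability at least $1-2/k$. On this event, $\sigma$ can cover the points of $S'$ in $E'$ with arbitrarily small total length, so $n\mu\ge2k$. Since $\mu\ge0$ always, $n\,\mathbb E\mu\ge2k-4$.

Let $N$ now count the datapoints in $E\cup E'$, so that $\mathbb EN=4k$. A nonzero predictor uses $k$ of these points for reconstruction, and so $n\Gamma\le(N-3k+2k^2/n)_+$. Therefore
$$n\,\mathbb E[\Gamma-\mu]\le-k+2k^2/n+\sqrt k+4.\qquad∎$$
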